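# CONFIDENCE BANDS AFTER PENALIZED MODEL SELECTION FOR THE HAZARD RATE WITH CENSORED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hazard rate is estimated by projection from right-censored data, and the dimension is chosen by a penalized contrast. A simultaneous confidence band is then drawn from the same data, as if the dimension had been fixed in advance. We prove that this uncorrected band is valid. For nested trigonometric, piecewise polynomial, spline or wavelet models of growing dimension, it covers the projection of the hazard rate on the selected model with probability tending to the nominal level. The convergence is uniform in the penalty, the censoring distribution and the hazard rate, and no smoothness is assumed. For dyadic collections it also holds conditionally on the selected model. Counterexamples show that the statement is false for the interval at a given point, and that the coverage can tend to zero without nesting. For self-similar hazard rates and spline models, both obstructions disappear and we obtain asymptotically exact bands for the hazard rate itself.

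**AMS Classification (2020):** 62G15; 62G20; 62N02.

**Keywords.** Confidence band. Hazard rate. Penalized contrast estimator. Post-selection inference. Right censoring.

## 1. Introduction

An estimated hazard curve is hard to interpret without a measure of its uncertainty. Brunel and Comte (2004) estimate the hazard rate from censored data by projection and choose the dimension by penalization, in the manner of Barron et al. (1999). They prove oracle inequalities for four nested collections of models. Their central limit theorem, however, concerns a histogram of deterministic dimension. This leaves open how to attach error bars to the estimator that is actually used.

The obvious answer is to ignore the selection, and it has a poor reputation: in parametric models it is not uniformly valid (Leeb and Pötscher (2005)). The known remedies modify the procedure. Berk et al. (2013) protect against all candidate models at once, Lee et al. (2016) condition on the selection event, and Zrnic and Jordan (2023) randomize the selection. Zhao et al. (2021) justify uncorrected inference after the lasso, under conditions that make the selected set asymptotically deterministic.

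The nonparametric literature is similar. Giné and Nickl (2010) and Bull (2012) obtain exact bands over self-similar classes with sup-norm selection rules designed for the purpose, the former after splitting the sample. Chernozhukov et al. (2014), Armstrong and Kolesár (2018) and Kang (2021) enlarge the critical value by taking a supremum over the tuning parameter. Kang points out that it is unclear whether the conventional interval remains valid when the number of terms depends on the data. Cattaneo et al. (2020) give bias-corrected bands for splines and piecewise polynomials on a given sequence of partitions.

We show that, for the four nested collections of Brunel and Comte, simultaneous bands need no correction. Let $\hat m$ be the selected model, $h_{\hat m}$ the projection of the hazard rate on it, and $\mathcal B_m$ the usual band of level $1-\alpha$ for a fixed model. Then
$$\mathbb P(h_{\hat m}\in\mathcal B_{\hat m})\longrightarrow 1-\alpha,$$
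uniformly over all measurable hazard rates bounded away from zero and infinity, and over penalties. The dimensions may range from $\omega_n$ to $\sqrt n/\omega_n$, where $\omega_n$ grows faster than any power of $\ln n$. Nothing forces $\hat m$ to be asymptotically deterministic. As in Berk et al. (2013), the target is the projection. An informative band for $h$ itself requires regularity assumptions (Low (1997)), and we give such bands in Section 4.3.

The underlying phenomenon is the classical asymptotic independence of sums and maxima (see Hsing (1995)). The difficulty is that the contrasts are numerous, live on different scales, and contain an arbitrary signal, which can make the selection depend strongly on the noise at a few places. We use nesting to reduce the selection to a small number of well-scaled comparisons. We then show that the supremum defining the band is not attained at those few places, and conclude by a decoupling inequality. That inequality combines the smooth-maximum interpolation of Chernozhukov et al. (2015) and Koike (2019) with the integration-by-parts approach to independence of Pimentel (2022) and Tudor (2025).

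Section 2 fixes the notations. Section 3 describes the band in one model and its Gaussian approximation. Section 4 contains the decoupling inequality and the main theorems. Section 5 gives two counterexamples, and the remaining proofs are gathered in Section 6.

## 2. Notations and assumptions

The lifetimes $X_i^0$ are i.i.d. with hazard rate $h$ and cumulative hazard $H$. The censoring times $C_i$ are i.i.d., independent of the lifetimes, with an arbitrary distribution function $G$. We observe $X_i=X_i^0\wedge C_i$ and $\delta_i=\mathbb 1_{\{X_i^0\le C_i\}}$ for $i\le n$. Put $y(x)=\mathbb P(X_1\ge x)$. We assume throughout that, for a fixed $a\in(0,1/3)$,
$$a\le h\le 1/a\ \text{ on }[0,1],\qquad y(1)\ge a. \tag{2.1}$$
Let $v=h/y$, so that $a\le v\le a^{-2}$, and let $V(x)=\int_0^xv$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $\mathbb L^2([0,1])$, and $\|\cdot\|_v$, $\langle\cdot,\cdot\rangle_v$ for those with weight $v$. The norm $\|t\|_{BV}$ is the sum of the supremum norm and the total variation. The standard normal distribution function is $\Phi$.

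With $N(x)=\sum_i\delta_i\mathbb 1_{\{X_i\le x\}}$ and $Y(x)=\sum_i\mathbb 1_{\{X_i\ge x\}}$, define
$$H_n(x)=\int_0^x\ln(1+1/Y)\,dN,\qquad V_n(x)=n\int_0^xY^{-2}\,dN .$$
Here $H_n$ is the cumulative hazard estimator of Brunel and Comte, and their penalty factor $\hat s_2$ equals $(1+1/n)^2V_n(1)$.

We fix $\alpha\in(0,1)$ and a sequence $\omega=\omega_n\le n^{1/4}$ with $\ln\omega_n/\ln\ln n\to\infty$. **The pair $(h,G)$, the models and the penalty may all change with $n$, so every limit below is uniform in them.** The letters $c,C$ denote positive constants depending only on the fixed parameters. An event holds *w.h.p.* if its probability tends to one. A quantity is *negligible* if it is $O((\ln n)^C\omega^{-c})$.

## 3. Study of one model

### 3.1. Definition of the estimator and of the band

Let $S$ be a space of functions on $[0,1]$ with orthonormal basis $(\varphi_\lambda)_{\lambda\le D}$. Denote by $P_S$ the orthogonal projection on $S$, by $K_S(x,u)=\sum_\lambda\varphi_\lambda(x)\varphi_\lambda(u)$ its kernel, and put $h_S=P_Sh$. The contrast $\gamma_n(t)=\|t\|^2-2\int_0^1t\,dH_n$ is minimized over $S$ by $\hat h_S(x)=\int_0^1K_S(x,u)\,dH_n(u)$. Set
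$$\hat\sigma_S^2(x)=\int_0^1K_S(x,u)^2\,dV_n(u),\qquad \hat Z_S(x)=\frac{\sqrt n\,(\hat h_S(x)-h_S(x))}{\hat\sigma_S(x)}.$$

The critical value is obtained by Gaussian multipliers, as in Lin et al. (1993). Let $\xi_i$ be i.i.d. standard normal variables independent of the data, and put
$$W^*(t)=\sqrt n\sum_{i:\,X_i\le1}\xi_i\delta_i\,t(X_i)/Y(X_i).$$
Let $\hat c_S$ be the conditional $(1-\alpha)$-quantile of $\sup_x|W^*(K_S(x,\cdot))|/\hat\sigma_S(x)$. The band is
$$\mathcal B_S=\big\{f:\ |f(x)-\hat h_S(x)|\le \hat c_S\,\hat\sigma_S(x)/\sqrt n\ \text{ for all }x\in[0,1]\big\}.$$
It involves no model other than $S$.

### 3.2. Description of the spaces

Fix $\Phi_0\ge1$. A space $S$ of dimension $D$ is called *regular* if the following hold.

**(H1)** There is a partition of $[0,1]$ into between $D/\Phi_0$ and $\Phi_0D$ intervals $I_j$ of equal length, called cells, on each of which every $t\in S$ is absolutely continuous. The piecewise derivative satisfies $\|t'\|\le\Phi_0D\|t\|$.

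**(H2)** $K_S(x,x)\ge D/\Phi_0$ for all $x$.

We denote by $\mathcal S_n$ the set of regular spaces with $\omega\le D\le\sqrt n/\omega$. The following spaces are regular for a suitable $\Phi_0$.

- **[T]** Trigonometric polynomials of degree at most $m$. Here $K_S(x,x)=D=2m+1$.
- **[P]** Piecewise polynomials of fixed degree $r$ on $m$ equal cells, with $q$ continuous derivatives, $-1\le q\le r-1$. The value $q=-1$ means no continuity. Taking $m$ dyadic gives the nested collections **[DP]** (for $q=-1$) and **[B]** (splines, for $q=r-1$).
- **[W]** Multiresolution spaces of compactly supported $C^1$ wavelets, periodized or boundary-corrected.

Indeed, (H1) is Bernstein's or Markov's inequality. For [P] and [W], (H2) holds because the constant function is a combination of local basis functions with bounded overlap.

### 3.3. Gaussian approximation

Let $W(t)=\int_0^1t\sqrt v\,dB$, where $B$ is a Brownian motion, and let $W_n(t)=\sqrt n\int_0^1t\,d(H_n-H)$. We write $P_SW=\sum_\lambda W(\varphi_\lambda)\varphi_\lambda$, and likewise $P_SW_n$. Define
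$$k_{S,x}=\frac{K_S(x,\cdot)}{\|K_S(x,\cdot)\|_v},\qquad Z_S(x)=W(k_{S,x}),\qquad T_S=\sup_x|Z_S(x)|.$$
Let $F_S$ be the distribution function of $T_S$, and put $U_S=F_S(T_S)$.

**Lemma 3.1.** *Let $S$ be regular, of dimension $D$.*

*(a) For $t\in S$, $\ \|t\|_{BV}\le CD\|t\|$ and $\|t^2\|_{BV}\le CD\|t\|^2$.*

*(b) For $f\in\mathbb L^2$, $\ \sum_j\sup_{x\in I_j}\langle k_{S,x},f\rangle_v^2\le C\|f\|^2$. For $x,x'$ in the same cell, $\|k_{S,x}-k_{S,x'}\|^2\le CD|x-x'|$.*

*(c) If $A$ is a union of $b$ cells, then $\mathbb E\sup_A|Z_S|\le C\sqrt{\ln(2b)}$. If $S\in\mathcal S_n$ and $n$ is large, then $\mathbb ET_S\ge c_0\sqrt{\ln\omega}$ for a constant $c_0>0$, and $F_S$ is Lipschitz with constant $C\sqrt{\ln n}$.*

In particular, $U_S$ is uniform on $[0,1]$. The next lemma is of a classical type (see Major and Rejtő (1988)). We include a proof because we need it uniformly under (2.1).

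**Lemma 3.2.** *The data and $B$ can be constructed on one space so that, w.h.p.,*
$$\sup_{x\le1}|(W_n-W)(\mathbb 1_{[0,x]})|\le\frac{\ln^2n}{\sqrt n},\qquad \sup_{x\le1}|V_n(x)-V(x)|\le\frac{\ln n}{\sqrt n}.$$

Integrating by parts, as Brunel and Comte do for their remainder term, we obtain for piecewise absolutely continuous $t$
$$|W_n(t)-W(t)|\le C\|t\|_{BV}\,\ln^2n/\sqrt n. \tag{3.1}$$

**Lemma 3.3.** *Given at most $n$ spaces in $\mathcal S_n$, the following hold w.h.p. for all of them at once.*

*(a) $\|P_SW\|\le C\sqrt D$, and $\|P_S(W_n-W)\|+\sup_x|\hat Z_S(x)-Z_S(x)|\le C\ln^2n/\omega$.*

*(b) $F_S(\hat c_S)-(1-\alpha)$ is negligible.*

*(c) On every cell, the supremum of $|Z_S|$ exceeds its maximum over the grid $n^{-4}\mathbb Z$ by at most $1/n$.*

Since $F_S$ is Lipschitz, it follows that for every fixed $\epsilon>0$, w.h.p. and for all these spaces,
$$U_S\le1-\alpha-\epsilon\ \Longrightarrow\ h_S\in\mathcal B_S\ \Longrightarrow\ U_S\le1-\alpha+\epsilon. \tag{3.2}$$
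This gives the validity of the band for a fixed model. It remains to show that $U_S$ is still asymptotically uniform when $S$ is selected.

## 4. The band of the adaptive estimator

Let $(S_m)_{m\in\mathcal M_n}$ be at most $n$ distinct spaces, of dimensions $D_m$. We replace the subscript $S_m$ by $m$, and define
$$\hat m=\arg\min_{m\in\mathcal M_n}\{\gamma_n(\hat h_m)+\mathrm{pen}(m)\}.$$
The penalty is *admissible* if there are deterministic real numbers $p(m)$ such that $\max_m|n\,\mathrm{pen}(m)-p(m)|\le\ln n$ w.h.p. Every deterministic penalty is admissible, even one that depends on $h$. For models in $\mathcal S_n$, Lemma 3.2 shows that $\kappa\hat s_2D_m/n$ is admissible for $0\le\kappa\le\ln n$. This includes the random penalty of Corollary 4.1 in Brunel and Comte (2004), Mallows' choice $\kappa=2$, and the analogue of BIC.

### 4.1. A decoupling inequality

Put $\theta=\sqrt n\,h$. Then $\hat m$ maximizes $\hat Q_m=\|P_m(\theta+W_n)\|^2-n\,\mathrm{pen}(m)$, whose Gaussian counterpart is
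$$Q_m=\|P_m(\theta+W)\|^2-p(m).$$
The standard deviation of $Q_m-Q_{m'}$ is of the order of $d(m,m')$, where
$$d(m,m')^2=\|P_m-P_{m'}\|_{HS}^2+\|(P_m-P_{m'})\theta\|^2$$
and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

Fix $\Lambda\ge1$. A *comparison of scale $s$* is a pair $(J,J')$ of nonempty subsets of $\mathcal M_n$ such that $d\ge s$ on $J\times J'$ and $d\le\Lambda s$ on $(J\cup J')^2$. Given comparisons $(J_l,J_l')$ of scales $s_l$, $l\le L$, put
$$\Delta_l=\max_{m\in J_l}Q_m-\max_{m\in J'_l}Q_m,\qquad e^*=(\mathbb 1_{\{\Delta_l>0\}})_{l\le L}.$$

**Proposition 4.1.** *Let $1/n\le\rho<1$. Assume that $L\le\rho^{-1/8}$ and that $s_l\ge1/\rho$ for all $l$. Let $\mathcal K$ be a set of at most $n^6$ functions with $\|k\|_v=1$, such that*
$$|\langle k,(P_m-P_{m'})\theta\rangle_v|\le\rho s_l\qquad\text{for all }k\in\mathcal K,\ l\le L,\ m,m'\in J_l\cup J_l'. \tag{4.1}$$
*For each $e\in\{0,1\}^L$, let $T_e$ be the maximum of $W(k)$ over a nonempty subset of $\mathcal K$, and let $\psi_e:\mathbb R\to[0,1]$ be $b$-Lipschitz. Then, with $C$ depending only on $a$ and $\Lambda$,*
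$$\mathbb P\big(|\Delta_l|\le2\rho^{1/4}s_l\text{ for some }l\big)\le C\rho^{1/8}\ln n, \tag{4.2}$$
$$\sum_e\big|\mathrm{Cov}\big(\mathbb 1_{\{e^*=e\}},\psi_e(T_e)\big)\big|\le C(1+b)\rho^{1/8}\ln^2n. \tag{4.3}$$
*Inequality (4.2) does not require (4.1).*

### 4.2. Nested collections

We consider nested collections satisfying
$$K_{m'}(x,x)-K_m(x,x)\le\Phi_0(D_{m'}-D_m)\qquad\text{whenever }S_m\subset S_{m'}. \tag{4.4}$$
We call such a collection *lacunary* if successive dimensions have ratio at least $1+1/\Phi_0$. For a suitable $\Phi_0$, the collections [T], [DP], [B] and [W] all satisfy (4.4), and the last three are lacunary.

**Theorem 4.1.** *Assume (2.1). Let $(S_m)$ be a nested collection in $\mathcal S_n$ satisfying (4.4), and let the penalty be admissible.*

*(i) The uncorrected band has asymptotically exact coverage:*
$$\mathbb P(h_{\hat m}\in\mathcal B_{\hat m})\to1-\alpha .$$

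*(ii) There are deterministic sets $\mathcal X_n\subset[0,1]$, with Lebesgue measure tending to one, such that*
$$\sup_{x\in\mathcal X_n}\sup_{t\in\mathbb R}|\mathbb P(\hat Z_{\hat m}(x)\le t)-\Phi(t)|\to0 .$$

*(iii) Assume that the collection is lacunary, and attach to each $m$ any space $E_m\in\mathcal S_n$, for instance $E_m=S_m$. Then*
$$\sum_m\mathbb P(\hat m=m)\,\big|\mathbb P(h_{E_m}\in\mathcal B_{E_m}\mid\hat m=m)-(1-\alpha)\big|\to0. \tag{4.5}$$

**Remark 4.1.** If models outside $\mathcal S_n$ are added, the coverage changes by at most the probability of selecting one of them.

**Remark 4.2.** For a histogram, $\hat c_S\sim\sqrt{2\ln D}$. A common critical value protecting against all candidates is at least that of the largest model. Theorem 4.1 therefore saves a factor $(\ln\max_mD_m/\ln D_{\hat m})^{1/2}$ in width, asymptotically, over that correction.

**Proof.** In (i) and (ii) we put $E_m=S_m$. Let $\rho=\omega^{-\nu}$ and $\eta=\rho^{1/20}$, where the constant $\nu\in(0,1/7]$ is chosen in Step 3. We take $n$ large.

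*Step 1: reduction to a few comparisons.* Put $w(m)=D_m+\|P_m\theta\|^2\le Cn$. By nesting, $w$ increases with the dimension and
$$d(m,m')^2=|w(m)-w(m')|.$$
Group the models into blocks $B_i=\{m:(1+\eta)^i\le D_m<(1+\eta)^{i+1}\}$. At most $C\eta^{-1}\ln n\le1/\rho$ blocks are nonempty.

Take two nonempty blocks $B_i$ and $B_{i'}$ with $i'\ge i+2$, and let $w_0$ be the midpoint of $\max_{B_i}w$ and $\min_{B_{i'}}w$. Split each of the two blocks according to the value of $\lfloor\log_2|w(m)-w_0|\rfloor$. This gives $O(\ln n)$ classes in each.

Let $J\subset B_i$ and $J'\subset B_{i'}$ be classes with values $j$ and $j'$, and put $s^2=2^j+2^{j'}$. Then $d^2\ge s^2$ on $J\times J'$ and $d^2\le2s^2$ on $(J\cup J')^2$. So $(J,J')$ is a comparison with $\Lambda=\sqrt2$. For $m\in J$ and $m'\in J'$ we have $D_{m'}-D_m\ge\eta D_{m'}/2$, and hence
$$s^2\ge\frac\eta4\max_{m\in J\cup J'}D_m\ge\rho^{-2}. \tag{4.6}$$
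List all comparisons obtained in this way. Their number is $L\le C\eta^{-2}\ln^4n\le\rho^{-1/8}$.

For any two non-adjacent blocks, the outcomes of these comparisons determine which block has the larger maximum. Given outcomes $e$, let $m(e)$ be the smallest model of the first nonempty block that loses to no non-adjacent block. If there is no such block, take the smallest model of the collection. The block containing the overall maximizer beats every non-adjacent block. So the block of $m(e)$ is equal or adjacent to it. Note that $m(e)$ takes at most $1/\rho$ values.

*Step 2: the data give the same outcomes.* Let $m,m'\in J_l\cup J_l'$. The function $(P_m-P_{m'})\theta$ lies in the larger of the two spaces and has norm at most $\sqrt2s_l$. By Lemma 3.3(a) and (4.6), w.h.p.,
$$|(\hat Q_m-\hat Q_{m'})-(Q_m-Q_{m'})|\le C\big(s_l+\sqrt{D_m}+\sqrt{D_{m'}}\big)\frac{\ln^2n}{\omega}+2\ln n=o(\rho^{1/4}s_l).$$
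By (4.2), the comparisons made with $\hat Q$ have outcomes $e^*$ w.h.p. Therefore
$$|\ln(D_{\hat m}/D_{m(e^*)})|\le2\eta\quad\text{w.h.p.} \tag{4.7}$$
In the lacunary case this means that $\hat m=m(e^*)$.

In the general case, let $S_m\subset S_{m'}$ with $\ln(D_{m'}/D_m)\le2\eta$. By (4.4),
$$\|K_{m'}(x,\cdot)-K_m(x,\cdot)\|^2=K_{m'}(x,x)-K_m(x,x)\le C\eta D_{m'} .$$
With (H2), this gives $\|k_{m,x}-k_{m',x}\|\le C\sqrt\eta$. A union bound over such pairs and over the grid, together with Lemma 3.3(c), yields $|T_m-T_{m'}|\le C\sqrt{\eta\ln n}$ for all such pairs, w.h.p. Lemma 3.1(c) then gives $\|F_m-F_{m'}\|_\infty\to0$ uniformly. Thus, in all cases,
$$U_{E_{\hat m}}-U_{E_{m(e^*)}}\to0\quad\text{in probability.} \tag{4.8}$$
The same union bound gives $Z_{\hat m}(x)-Z_{m(e^*)}(x)\to0$ in probability, uniformly in $x$.

*Step 3: removal of the places that influence the selection.* Fix $m_l\in J_l$. On $J_l\cup J_l'$, the numbers $\|P_m\theta\|^2$ lie in an interval of length $2s_l^2$, and their differences are the squared distances between the $P_m\theta$. Hence the functions $(P_m-P_{m_l})\theta/s_l$ have a $\rho/4$-net for $\|\cdot\|_v$ with at most $C\rho^{-2}$ elements, each of norm at most $\sqrt2$. Let $\mathcal N$ be the union of these nets over $l$, so that $|\mathcal N|\le\rho^{-3}$.

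Call a cell of a space $E\in\mathcal S_n$ *bad* if $|\langle k_{E,x},f\rangle_v|>\rho/4$ for some $x$ in the cell and some $f\in\mathcal N$. By Lemma 3.1(b), $E$ has at most $C\rho^{-5}$ bad cells. For $x$ in any other cell, $\pm k_{E,x}$ satisfy (4.1).

By Lemma 3.1(c), the expected supremum of $|Z_E|$ over the bad cells is at most $C\sqrt{\nu\ln\omega}$. Choose $\nu<c_0^2/18$ so small that this bound is at most $(c_0/3)\sqrt{\ln\omega}$. Since $\mathbb ET_E\ge c_0\sqrt{\ln\omega}$, Gaussian concentration shows that the supremum over the bad cells is smaller than $T_E$, except with probability $2\omega^{-c_0^2/18}$. There are at most $\omega^\nu$ spaces $E_{m(e)}$, so this holds w.h.p. for all of them.

Let $T_e$ be the maximum of $|Z_{E_{m(e)}}|$ over the grid points outside the bad cells. We have shown that
$$\max_e|T_e-T_{E_{m(e)}}|\le1/n\quad\text{w.h.p.} \tag{4.9}$$

*Step 4: conclusion.* Let $\psi:[0,1]\to[0,1]$ be a fixed Lipschitz function. Apply (4.3) with $\psi_e=\psi\circ F_{E_{m(e)}}$, for which $b=O(\sqrt{\ln n})$. The right-hand side of (4.3) is negligible. By (4.9), $\mathbb E\psi_e(T_e)\to\int_0^1\psi$ uniformly in $e$. Using (4.8) and (4.9), we obtain
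$$\sum_e\Big|\mathbb E\Big[\mathbb 1_{\{e^*=e\}}\Big(\psi(U_{E_{\hat m}})-\int_0^1\psi\Big)\Big]\Big|\to0. \tag{4.10}$$
By (3.2), the indicator of coverage lies w.h.p. between $\psi^-(U_{E_{\hat m}})$ and $\psi^+(U_{E_{\hat m}})$, for Lipschitz functions $\psi^\pm$ whose integrals are within $2\epsilon$ of $1-\alpha$. This proves (i). It also proves (iii), because there $\hat m=m(e^*)$ w.h.p.

For (ii), let $\mathcal X_n$ be the complement of the bad cells of all the $S_{m(e)}$. Its measure is at least $1-C\rho^{-6}/\omega$, which tends to one. For $x\in\mathcal X_n$, apply (4.3) to the standard normal variables $T_e=Z_{m(e)}(x)$ and a fixed Lipschitz function. Step 2 and Lemma 3.3(a) complete the proof. □

### 4.3. Non-nested collections and bands for the hazard rate

In practice one often tries every number of knots. We now take $S_m$ in [P], with $r$ and $q$ fixed. The set $\mathcal M_n$ consists of all integers $m$ with $D_m\le\sqrt n$, or of all such powers of two. The penalty is $\kappa\hat s_2D_m/n$ with a fixed $\kappa>1$.

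Fix $\beta_0>1/2$. We assume that, for some unknown $\beta\in[\beta_0,r+1]$,
$$\|h\|_{C^\beta}\le1/a,\qquad\|h-h_m\|\ge a\,m^{-\beta}\quad\text{for all }m\ge1, \tag{4.11}$$
where $\|\cdot\|_{C^\beta}$ is the Hölder norm on $[0,1]$. This is a self-similarity condition in the spirit of Giné and Nickl (2010). Every $h\in C^{r+1}$ that is not a polynomial of degree at most $r$ satisfies it with $\beta=r+1$ and some $a>0$.

**Theorem 4.2.** *Assume (2.1) and (4.11). Let $E_m$ be a space of type* [P], *of degree at most $r+1$, with between $m$ and $m\lceil\ln n\rceil$ cells. Then (4.5) holds, and*
$$\sup_{x\in[0,1]}\sup_{t\in\mathbb R}|\mathbb P(\hat Z_{E_{\hat m}}(x)\le t)-\Phi(t)|\to0 .$$

The freedom in the choice of $E_m$ allows us to remove the bias, either by adding knots or by raising the degree as in Cattaneo et al. (2020).

**Corollary 4.1.** *Under the assumptions of Theorem 4.2, $\ \mathbb P(h\in\mathcal B_{E_{\hat m}})\to1-\alpha$ in each of the following cases.*

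*(a) $E_m=S_{um}$ with $u=\lceil\sqrt{\ln n}\rceil$. The width of the band is then $O_P(n^{-\beta/(2\beta+1)}(\ln n)^{3/4})$.*

*(b) $\beta=r+1$, $\|h\|_{C^{\beta'}}\le1/a$ for a fixed $\beta'\in(r+1,r+2]$, and $E_m$ has degree $r+1$ on the same $m$ cells. The width is then $O_P(n^{-\beta/(2\beta+1)}(\ln n)^{1/2})$.*

These bands use the whole sample, the ordinary penalized choice of $m$, and the critical value of a single model. The band in (a) does not require knowledge of $\beta$, and its width is minimax up to a logarithmic factor.

## 5. Two counterexamples

In both examples the models are histograms in $\mathcal S_n$, indexed by their number of bins. The penalty is $2\hat s_2D_m/n$, and there is no censoring on $[0,1]$. The hazard rates depend on $n$ and tend to $1$ uniformly, so (2.1) holds.

The first example shows that the exceptional set in Theorem 4.1(ii) cannot be removed. Thus the simultaneous band is uniformly valid although the interval at a given point is not.

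**Proposition 5.1.** *Let $x_0\in[0,1)$ and take $\omega=\exp\sqrt{\ln n}$. For the dyadic histograms in $\mathcal S_n$, there are hazard rates such that*
$$\lim_{n\to\infty}\mathbb P\big(|\hat Z_{\hat m}(x_0)|\le\Phi^{-1}(1-\alpha/2)\big)<1-\alpha .$$

The second example shows that nesting cannot be dropped from Theorem 4.1.

**Proposition 5.2.** *Take $\omega=\exp\sqrt{\ln n}$. There are collections of histograms in $\mathcal S_n$, with prime numbers of equal bins, and hazard rates such that $\mathbb P(h_{\hat m}\in\mathcal B_{\hat m})\to0$.*

## 6. Proofs

We use Gaussian concentration, the bounds of Dudley and Sudakov, the Sudakov–Fernique inequality and hypercontractivity in their usual forms (Ledoux and Talagrand (1991)).

### 6.1. Proof of Lemma 3.1

On a cell, $\sup_{I_j}t^2\le2|I_j|^{-1}\int_{I_j}t^2+2|I_j|\int_{I_j}t'^2$. By (H1),
$$\sum_j\sup_{I_j}t^2\le CD\|t\|^2,\qquad t\in S. \tag{6.1}$$
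Part (a) follows from (6.1), (H1) and the Cauchy–Schwarz inequality.

By (6.1) and (H2), $\|K_S(x,\cdot)\|_v^2$ lies between $cD$ and $CD$. The first claim of (b) is then (6.1) applied to $t=P_S(vf)$. On a cell, $|t(x)-t(x')|\le\Phi_0D|x-x'|^{1/2}\|t\|$. Hence $\|K_S(x,\cdot)-K_S(x',\cdot)\|\le\Phi_0D|x-x'|^{1/2}$, which gives the second claim.

By (b) and Dudley's bound, the expected supremum of $|Z_S|$ over one cell is at most $C$. Concentration and a union bound give the estimate for $b$ cells.

Next apply (b) with $f=k_{S,x}$. At most $C$ cells contain a point whose correlation with $Z_S(x)$ exceeds $1/2$. We can therefore choose $cD$ points with pairwise correlations at most $1/2$, and Sudakov's bound gives $\mathbb ET_S\ge c_0\sqrt{\ln\omega}$.

Finally, Corollary 2.1 of Chernozhukov et al. (2014) states that the supremum $T$ of the absolute value of a separable, bounded, centered Gaussian process with unit variance satisfies $\mathbb P(|T-t|\le\epsilon)\le4\epsilon(\mathbb ET+1)$. This gives the Lipschitz bound. □

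### 6.2. Proof of Lemma 3.2

Let $M=N-\int_0^\cdot Yh$ be the counting process martingale. W.h.p. $Y(1)\ge na/2$, and then, uniformly on $[0,1]$,
$$H_n-H=\int_0^\cdot\frac{dM}{ny}+\int_0^\cdot\mathbb 1_{\{Y\ge na/2\}}\Big(\frac1Y-\frac1{ny}\Big)dM+O(1/n).$$
The second term is a martingale with second moment at most $Cn^{-3}\int_0^1\mathbb E(Y-ny)^2\le Cn^{-2}$. By Doob's inequality its supremum is $O_P(1/n)$.

At the point $x$, the first term is the empirical mean of
$$g_x(X,\delta)=\delta\,\mathbb 1_{\{X\le x\}}/y(X)-V(X\wedge x).$$
These functions are centered, with covariance $V(x\wedge x')$. Represent $(X,\delta)$ as a function of a uniform variable, with $\delta=1$ on an initial interval and $X$ nondecreasing on that interval and on its complement. Then $g_x$ becomes a function on $[0,1]$ with $\|g_x\|_{BV}\le C$.

By Komlós et al. (1975), the uniform empirical process can be coupled with a Brownian bridge $B^\circ$ at uniform distance $O_P(\ln n/\sqrt n)$. After an integration by parts, $\sqrt n$ times the first term is therefore uniformly within $O_P(\ln n/\sqrt n)$ of $-\int B^\circ dg_x$. This is a centered Gaussian process with covariance $V(x\wedge x')$, so it can be written $W(\mathbb 1_{[0,x]})$.

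The bound on $V_n-V$ follows from the Dvoretzky–Kiefer–Wolfowitz inequality for $N/n$ and $Y/n$, since $y^{-2}$ is monotone and bounded. All constants depend only on $a$. □

### 6.3. Proof of Lemma 3.3

Since $D\ge\omega$, Gaussian concentration gives $\|P_SW\|\le C\sqrt D$ and $T_S\le C\sqrt{\ln n}$ for all the spaces, w.h.p. Lemma 3.1(a) and (3.1) give the bound on $\|P_S(W_n-W)\|$. In the same way,
$$\Big|\int_0^1t^2\,dV_n-\|t\|_v^2\Big|\le\epsilon_n\|t\|_v^2\quad\text{for }t\in S,\qquad\epsilon_n=C\ln n/\omega. \tag{6.2}$$
Apply this to $t=K_S(x,\cdot)$. Since $\hat Z_S(x)=W_n(K_S(x,\cdot))/\hat\sigma_S(x)$, part (a) follows.

By (6.2), conditionally on the data, the restriction of $W^*$ to $S$ has the law of $\sqrt{1-\epsilon_n}\,W'+W''$. Here $W'$ is a copy of $W$, and $W''$ is an independent Gaussian linear form with $\mathrm{Var}\,W''(t)\le2\epsilon_n\|t\|_v^2$. The Sudakov–Fernique inequality gives $\mathbb E\sup_x|W''(k_{S,x})|\le\sqrt{2\epsilon_n}\,\mathbb ET_S$. So the multiplier statistic is at negligible $\mathbb L^1$ distance from a copy of $T_S$. As $F_S$ is $C\sqrt{\ln n}$-Lipschitz, the two distribution functions are at negligible uniform distance. This proves (b).

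Part (c) follows from $|Z_S(x)-Z_S(x')|\le\|k_{S,x}-k_{S,x'}\|\,\|P_SW\|$ and Lemma 3.1(b). □

### 6.4. Proof of Proposition 4.1

Let $\mathcal H$ be the finite-dimensional subspace of $\mathbb L^2$ spanned by the $S_m$ and $\mathcal K$. On $\mathcal H$ we can write $W(t)=\langle\iota t,\zeta\rangle$, where $\zeta$ is a standard Gaussian vector and $\iota$ is a linear bijection with $|\iota t|=\|t\|_v$. The singular values of $\iota$ lie in $[\sqrt a,1/a]$, and $\|P_mW\|^2=\langle\zeta,\iota P_m\iota^*\zeta\rangle$.

Fix $m_l\in J_l$. For each index $i=(l,m)$ with $m\in J_l\cup J'_l$, write $(Q_m-Q_{m_l})/s_l=\mu_i+R_i$, where $\mu_i$ is the expectation and
$$R_i=\langle f_i,\zeta\rangle+\langle\zeta,A_i\zeta\rangle-\mathrm{tr}A_i,\qquad f_i=\frac{2\iota(P_m-P_{m_l})\theta}{s_l},\qquad A_i=\frac{\iota(P_m-P_{m_l})\iota^*}{s_l}.$$
The assumptions give
$$|f_i|+\|A_i\|_{HS}\le C,\qquad\|A_i\|_{op}\le C\rho,\qquad|\langle f_i,\iota k\rangle|\le2\rho\quad(k\in\mathcal K).$$
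Call $i$ and $j$ *opposite* if they come from the two sides of the same comparison. For such indices, $|f_i-f_j|^2+\|A_i-A_j\|_{HS}^2\ge c$.

By hypercontractivity, if at most $n^C$ polynomials of degree at most two in $\zeta$ have $\mathbb L^2$ norms at most $s$, then the expectation of their largest absolute value is at most $Cs\ln n$. Put
$$\tau_{ij}=\langle f_i+A_i\zeta,\ f_j+2A_j\zeta\rangle,\qquad\Gamma_{ij}=|\nabla R_i-\nabla R_j|^2 .$$
Both have standard deviation at most $C\rho$, because $|A_if_j|+\|A_iA_j\|_{HS}\le C\rho$. Moreover $\mathbb E\tau_{ij}=\mathrm{Cov}(R_i,R_j)$, and $\mathbb E\Gamma_{ij}\ge c$ for opposite indices. Hence
$$\mathbb E\max_{i,j}|\tau_{ij}-\mathbb E\tau_{ij}|+\mathbb E\max_{i,k}|\langle f_i+A_i\zeta,\iota k\rangle|\le C\rho\ln n. \tag{6.3}$$
Likewise, the event $\Omega=\{\Gamma_{ij}\ge c/2\text{ for all opposite }i,j\}$ satisfies $\mathbb P(\Omega^c)\le C\rho\ln n$.

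Let $\varepsilon=\rho^{1/4}$. For $\lambda>0$ define the smooth maximum
$$M_l(z)=\lambda^{-1}\ln\sum_{i=(l,m),\ m\in J_l}e^{\lambda(\mu_i+z_i)},$$
and define $M_l'$ in the same way from $J_l'$. These functions are convex, and their gradients are probability vectors. They satisfy $\sum_{i,j}|\partial_{ij}M_l|\le2\lambda$, and they exceed the corresponding maxima by between $0$ and $\lambda^{-1}\ln n$.

*Step 1: near ties.* For Gaussian vectors, bounds of this kind are given by Belloni et al. (2024). We need one for quadratic forms. Fix $l$, and put
$$g=\varepsilon\ln\big(e^{M_l/\varepsilon}+e^{M_l'/\varepsilon}\big),\qquad\pi=\frac{e^{M_l/\varepsilon}}{e^{M_l/\varepsilon}+e^{M'_l/\varepsilon}} .$$
The gradient of $g$ is a probability vector. By convexity of $M_l$ and $M_l'$, the Hessian of $g$ dominates $\varepsilon^{-1}\pi(1-\pi)(\nabla M_l-\nabla M_l')^{\otimes2}$.

For $u(\zeta)=g(R)$, Gaussian integration by parts gives $\mathbb E\,\mathrm{tr}\nabla^2u=\mathbb E\langle\zeta,\nabla u\rangle$. This reads
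$$\mathbb E\sum_{i,j}\partial_{ij}g(R)\langle\nabla R_i,\nabla R_j\rangle=\mathbb E\sum_i\partial_ig(R)\big(\langle f_i,\zeta\rangle+2\langle\zeta,A_i\zeta\rangle-2\,\mathrm{tr}A_i\big).$$
The right-hand side is at most $C\ln n$, by hypercontractivity. Therefore
$$\mathbb E\Big[\pi(1-\pi)\,\big|\nabla_\zeta\{M_l(R)-M_l'(R)\}\big|^2\Big]\le C\varepsilon\ln n .$$

Now let $\lambda\to\infty$. The spaces are distinct, so almost surely the two maxima are attained at unique indices $i$ and $j$. The squared gradient then converges to $\Gamma_{ij}$. On the event $|\Delta_l|\le2\varepsilon s_l$, the limit of $\pi(1-\pi)$ is at least $1/10$. Fatou's lemma gives
$$\mathbb P(\{|\Delta_l|\le2\varepsilon s_l\}\cap\Omega)\le C\varepsilon\ln n .$$
Summing over $l$ proves (4.2).

*Step 2: smoothing the outcomes.* Take $\lambda=\varepsilon^{-1}\ln n$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Put
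$$\chi_l=\chi\big((M_l-M_l')/\varepsilon\big),\qquad\phi_e=\prod_{l\le L}\chi_l^{e_l}(1-\chi_l)^{1-e_l}.$$
Outside the event in (4.2), $\phi_e(R)=\mathbb 1_{\{e^*=e\}}$ for all $e$.

We have $\sum_i|\partial_i\chi_l|\le C/\varepsilon$ and $\sum_{i,j}|\partial_{ij}\chi_l|\le C\varepsilon^{-2}\ln n$. When we sum over $e$, the factors that are not differentiated add up to one. So, at every point,
$$\sum_e\sum_i|\partial_i\phi_e|\le\frac{CL}\varepsilon,\qquad\sum_e\sum_{i,j}|\partial_{ij}\phi_e|\le\frac{CL^2\ln n}{\varepsilon^2}. \tag{6.4}$$

*Step 3: interpolation.* Let $\Psi_e=\pm(\psi_e(T_e)-\mathbb E\psi_e(T_e))$, with the sign of the corresponding covariance in (4.3). Let $R'$ be a centered Gaussian vector with the covariance of $R$, independent of $\zeta$. Put
$$R^t=\sqrt t\,R+\sqrt{1-t}\,R',\qquad I(t)=\sum_e\mathbb E[\phi_e(R^t)\Psi_e].$$
Then $I(0)=0$. By Step 2 and (4.2), the left-hand side of (4.3) differs from $I(1)$ by at most $C\rho^{1/8}\ln n$.

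Gaussian integration by parts gives $\mathbb E[R_iu(\zeta)]=\mathbb E\langle f_i+A_i\zeta,\nabla u(\zeta)\rangle$ for locally Lipschitz $u$ whose gradient has polynomial growth. Using this identity for $R$, and the usual one for $R'$, we find
$$I'(t)=\frac12\sum_{e,i,j}\mathbb E\big[\Psi_e\,\partial_{ij}\phi_e(R^t)(\tau_{ij}-\mathbb E\tau_{ij})\big]+\frac1{2\sqrt t}\sum_{e,i}\mathbb E\big[\partial_i\phi_e(R^t)\langle f_i+A_i\zeta,\nabla\Psi_e\rangle\big].$$
We have $|\Psi_e|\le1$. Almost everywhere, $\nabla\Psi_e$ is a multiple of some $\iota k$, $k\in\mathcal K$, with a coefficient of absolute value at most $b$. By (6.3) and (6.4),
$$|I(1)|\le C\Big(\frac{L^2\ln n}{\varepsilon^2}+\frac{bL}\varepsilon\Big)\rho\ln n\le C(\rho^{1/4}+b\rho^{5/8})\ln^2n .$$
This proves (4.3). □

### 6.5. Proof of Theorem 4.2

We use two standard facts about a space $E$ of type [P] with $m$ equal cells. First, $\sup_x\int|K_E(x,u)|\,du\le C$ (Demko (1977)). Second, and consequently, $\|h-h_E\|_\infty\le Cm^{-s}\|h\|_{C^s}$ when $s$ is at most the degree plus one (DeVore and Lorentz (1993), Chapter 12).

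Put $\mu=n^{1/(2\beta+1)}$. The function $h_m-h_{m'}$ is a piecewise polynomial with at most $m+m'$ pieces, so
$$\|h_m-h_{m'}\|_{BV}\le C(m\vee m')(m\wedge m')^{-\beta}. \tag{6.5}$$

*Step 1: localization.* For an interval $I$, the integral $\int_IK_m(x,x)\,dx$ is at least the dimension of the subspace of $S_m$ supported in $I$, which is at least $|I|D_m-C$. Applying this also to the complement of $I$ gives $\int_IK_m(x,x)\,dx=|I|D_m+O(1)$.

Since $h$ is Hölder and $y$ is monotone, $v$ can be uniformly approximated by step functions, with a number of steps depending only on the accuracy. Hence $\mathbb E\|P_mW\|^2\le(1+\epsilon)V(1)D_m+C_\epsilon$ for every $\epsilon>0$. Fix $\kappa'\in(1,\kappa)$. Gaussian concentration and (3.1) give, w.h.p. and for all $m$,
$$\|P_mW_n\|^2\le\kappa'V(1)D_m+C\ln^4n .$$

Take $m_0\in\mathcal M_n\cap[\mu,2\mu]$, and put $t_m=nm^{-2\beta}+m\ge\mu$. A Gaussian union bound, (3.1) and (6.5) give, w.h.p. and for all $m$,
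$$\sqrt n\,|W_n(h_m-h_{m_0})|\le C\sqrt{t_m\ln n}+C(m\vee m_0)(m\wedge m_0)^{-\beta}\ln^2n=o(t_m).$$
Expanding the squares and using (4.11), we obtain $\hat Q_{m_0}-\hat Q_m\ge ct_m-C\mu$. So there is a constant $C_1$ such that, w.h.p., $\hat m$ belongs to $\mathcal C=\mathcal M_n\cap[\mu/C_1,C_1\mu]$.

*Step 2: the models in $\mathcal C$ are far apart.* Let $m<m'$ belong to $\mathcal C$. As $j$ runs over $0,\dots,m'-1$, the numbers $jm/m'$ are equidistributed modulo one on a nontrivial cyclic group. At least a third of them therefore lie in $[1/4,3/4]$ modulo one. For such $j$, every element of $S_m$ is a single polynomial on the interval of radius $1/(4m')$ around $j/m'$.

The normalized B-spline of degree $r$ with knots $j/m',\dots,(j+r+1)/m'$ belongs to $S_{m'}$ when $j+r+1\le m'$. On the interval above, it equals $c_r\sqrt{m'}(m'x-j)_+^r$. Its distance to $S_m$ is thus bounded below by a positive constant. We can choose $cm'$ of these B-splines with disjoint supports, and so $\|P_m-P_{m'}\|_{HS}^2\ge c\mu$.

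On the other hand, $\|(P_m-P_{m'})\theta\|_\infty\le C\sqrt\mu$. Hence
$$c\mu\le d(m,m')^2\le C\mu\qquad\text{for distinct }m,m'\in\mathcal C .$$

*Step 3: decoupling.* Take $\omega=n^{c}$, with $c$ small enough that $S_m$ and $E_m$ belong to $\mathcal S_n$ for all $m\in\mathcal C$. Put $\rho=\omega^{-1/4}$ and $p(m)=\kappa V(1)D_m$.

For each binary digit that is not constant on $\mathcal C$, split $\mathcal C$ according to that digit of $m$. By Step 2 this gives $L\le\log_2n$ comparisons, of scale $s=c\sqrt\mu$ and with bounded $\Lambda$. Their outcomes determine the maximizer over $\mathcal C$, which we denote by $m(e)$.

By (3.1), (6.5) and Lemma 3.3(a), the differences of $\hat Q$ and of $Q$ on $\mathcal C$ agree up to $C\sqrt\mu\,\ln^2n/\omega+2\ln n=o(\rho^{1/4}s)$. So (4.2) gives $\hat m=m(e^*)$ w.h.p.

For every $x$ and all $m,m',m''\in\mathcal C$,
$$|\langle k_{E_{m''},x},(P_m-P_{m'})\theta\rangle_v|\le C\|k_{E_{m''},x}\|_{\mathbb L^1}\sqrt\mu\le C\le\rho s .$$
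Thus (4.1) holds at every point, and there are no bad cells. Step 4 of the proof of Theorem 4.1 now gives both conclusions, as well as (4.10). □

### 6.6. Proof of Corollary 4.1

W.h.p. $\hat m\in\mathcal C$, and by (6.2) $\hat\sigma^2_{E_{\hat m}}(x)$ is of the order of $\dim E_{\hat m}$, uniformly in $x$. The standardized bias
$$\sup_x\sqrt n\,|h_{E_{\hat m}}(x)-h(x)|/\hat\sigma_{E_{\hat m}}(x)$$
is therefore $O(u^{-\beta-1/2})$ in case (a) and $O(\mu^{\beta-\beta'})$ in case (b). Both are $o((\ln n)^{-1/2})$. By the Lipschitz bound on $F_S$, (3.2) remains true with $h$ in place of $h_S$. The coverage then follows from (4.10). The widths follow from $\hat c_{E_{\hat m}}=O_P(\sqrt{\ln n})$. □

### 6.7. Proof of Proposition 5.1

Let $k$ be the smallest number of bins in the collection, and let $I$ be the bin of $S_k$ containing $x_0$. Let $\psi$ be the normalized Haar function on $I$, with the sign that makes it positive at $x_0$. Put $\varsigma=e-1$ and
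$$h=1+A\psi/\sqrt n,\qquad A=(\varsigma k-\sqrt k)^{1/2} .$$
Then $V(1)=\varsigma$, and $v(x)\to e^x$ uniformly. Take $p(m)=2\varsigma m$.

For $m\ge4k$, the variable $Q_m-Q_{2k}$ has mean $-\varsigma(m-2k)$ and variance $O(m)$. By Chebyshev's inequality and Lemma 3.3(a), $\hat m\in\{k,2k\}$ w.h.p. If $\psi_1,\dots,\psi_k$ are the Haar functions on the bins of $S_k$, then
$$\frac{\hat Q_{2k}-\hat Q_k}{\sqrt k}=-1+2\sqrt\varsigma\,W(\psi)+\frac1{\sqrt k}\sum_{j}\big(W(\psi_j)^2-\mathbb EW(\psi_j)^2\big)+o_P(1).$$
The terms of the last sum are independent, and only one of them involves the noise on $I$. So the right-hand side converges in law to $G_0-1$, where $G_0=2\sqrt{\varsigma e^{x_0}}\,G_2+G_3$. Jointly, $\hat Z_k(x_0)$ converges to $G_1$ and $\hat Z_{2k}(x_0)$ to $(G_1+G_2)/\sqrt2$. Here $G_1,G_2,G_3$ are independent centered normal variables, and the first two are standard.

With $z=\Phi^{-1}(1-\alpha/2)$, the limiting coverage is
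$$(1-\alpha)\,\mathbb P(G_0<1)+\mathbb P\big(G_0>1,\ |G_1+G_2|\le\sqrt2\,z\big).$$
The function $t\mapsto\mathbb P(|G_1+G_2|\le\sqrt2z\mid G_0=t)$ is even and strictly decreasing in $|t|$. So the second term is strictly less than $(1-\alpha)\mathbb P(G_0>1)$. □

### 6.8. Proof of Proposition 5.2

Put $k_j=\omega^{2^j}$, $\ \ell=\lfloor\frac14\log_2\ln n\rfloor$ and $K=k_\ell=n^{o(1)}$. The models are the histograms with $p$ bins, where $p$ is a prime in one of the ranges $[k_j,k_j^{3/2}]$, $0\le j<\ell$.

By Mertens' theorem, the sum of $1/p$ over each range tends to $\ln(3/2)<1/2$. Every interval of length $2/p$ in $[0,1]$ contains a bin of $S_p$. We can therefore choose a bin $I_p$ of each $S_p$ so that bins belonging to the same range are disjoint.

Let $\varphi_p=\sqrt p\,\mathbb 1_{I_p}$ and $s_p^2=\int\varphi_p^2(x)e^x\,dx$. Define $c_p$ by $(2\Phi(c_p)-1)^p=1-\alpha$. This is the critical value of the band for $S_p$, because distinct bins involve independent multipliers. Let $A_p\sim K^2$ be the positive root of
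$$A_p^2(1-1/p)+2A_ps_pc_p=K^4,$$
and put $f_p=A_p(\varphi_p-p^{-1/2})$, which has integral zero.

The interior knots of different models are distinct and at least $K^{-2}$ apart. Let $\Theta$ be the linear interpolant of the values $\Theta(i/p)=\int_0^{i/p}f_p$, taken over all $i$ and $p$. Set $h=1+\Theta'/\sqrt n$. Then $|\Theta'|\le CK^4$, so $h=1+O(n^{-1/3})$ and $v(x)=e^x+O(n^{-1/3})$. Moreover $P_p\theta=\sqrt n+f_p$.

Put $G_p=W(\varphi_p)/\|\varphi_p\|_v$. Expanding the square and using Lemma 3.3(a), we get, uniformly in $p$,
$$\hat Q_p=n+2\sqrt n\,W_n(1)+K^4+2A_ps_p\big(G_p-c_p+O_P(\omega^{-1/2})\big). \tag{6.6}$$

We have $\mathbb P(G_p>c_p)\sim|\ln(1-\alpha)|/(2p)$. The sum of these probabilities tends to infinity because $\ell\to\infty$. Within a range, the $G_p$ are independent. For $p<p'$ in different ranges, their correlation is at most $C\sqrt{p/p'}\le Cp'^{-1/8}=o(c_{p'}^{-2})$. Hence
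$$\mathbb P(G_p>c_p,\ G_{p'}>c_{p'})=(1+o(1))\,\mathbb P(G_p>c_p)\,\mathbb P(G_{p'}>c_{p'})$$
uniformly. By the second moment method, w.h.p. some $G_p$ exceeds $c_p$. In addition,
$$\mathbb P\big(|G_p-c_p|\le\omega^{-1/3}\text{ for some }p\big)\le C\omega^{-1/3}\sum_pc_p/p\to0 .$$
By (6.6), the selected prime therefore satisfies $G_p>c_p+\omega^{-1/3}$ w.h.p. By Lemma 3.3(a), its band misses $h_p$ on the bin $I_p$. □
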